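\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\ZZ}{\mathbb Z}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\bB}{\mathbf B}
\newcommand{\MA}{\operatorname{MA}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Large deviations for Landau level point processes]{Large deviations near equilibrium for the determinantal point processes of analytic Bochner-Schr\"odinger operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_p=\frac1p\Delta^{L^p}+V$ be a Bochner-Schr\"odinger operator on a closed manifold of dimension $2n$, with real-analytic metric, potential and non-degenerate magnetic field. For the determinantal point process of any group of Landau levels bounded by gaps, we determine the large deviations of the empirical measure towards all densities that are H\"older close to equilibrium. The speed is $p^{n+1}$. The rate function is the Legendre transform of the energy of a new Monge-Amp\`ere operator, which is built from the magnetic flow in imaginary time and requires no integrable complex structure. Near equilibrium, the rate per particle depends neither on $V$ nor on the levels chosen. In the integrable case it is the pluricomplex energy of Berman's theorem on holomorphic sections, and the result holds for all measures whose potential has small Lipschitz constant. On surfaces, we obtain the asymptotics of the hole probability for small discs.
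\end{abstract}

\maketitle

\section{Introduction}

\subsection{General setting}
Throughout, $(X,g)$ is a closed connected Riemannian manifold of dimension $2n$. It carries a line bundle $L$ with a Hermitian metric $h^L$ and a unitary connection $\nabla^L$, whose magnetic field $\bB=i(\nabla^L)^2$ is a symplectic form. Given a real potential $V$, the Bochner-Schr\"odinger operator on sections of $L^p=L^{\otimes p}$ is
\[
H_p=\frac1p\Delta^{L^p}+V,\qquad \Delta^{L^p}=(\nabla^{L^p})^*\nabla^{L^p}.
\]
\emph{Our standing assumption is that $X$, $g$, $\bB$ and $V$ are real-analytic.}

Write $\bB(u,v)=g(Bu,v)$ and $|B|=(B^*B)^{1/2}$. Then $J=B|B|^{-1}$ is an almost complex structure and $g_\bB=\bB(\cdot,J\cdot)$ is a Riemannian metric. We put $d^cf=-df\circ J$. If $\pm ia_j(x)$, with $0<a_1\le\dots\le a_n$, are the eigenvalues of $B_x$, the local Landau levels are
\begin{equation}\label{e:levels}
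\Lambda_{\mathbf k}(x)=\sum_{j=1}^n(2k_j+1)a_j(x)+V(x),\qquad \mathbf k\in\ZZ_+^n.
\end{equation}
Let $\Sigma$ be the set of all their values. Fix a bounded interval $I=(\alpha,\beta)$ which meets $\Sigma$ and has its endpoints outside $\Sigma$. The set $\mathcal K_I=\{\mathbf k:\Lambda_{\mathbf k}(x)\in I\}$ is then the same for all $x$.

Let $\mathcal H_p$ be the span of the eigensections of $H_p$ with eigenvalues in $I$. By Demailly's theorem \cite{Dem} (see \cite[(4.4)]{Kor}),
\begin{equation}\label{e:N}
N_p:=\dim\mathcal H_p\sim\frac{p^n}{(2\pi)^n}\,|\mathcal K_I|\int_X\frac{\bB^n}{n!}.
\end{equation}
For an orthonormal basis $(s_j)$ of $\mathcal H_p$, the density $\frac1{N_p!}|\det(s_j(x_i))|^2$ defines a probability measure $\mathbb P$ on $X^{N_p}$. This is the determinantal point process of $\mathcal H_p$. Its linear statistics and its empirical measure are
\[
\mathcal N_p[f]=\sum_{i=1}^{N_p}f(x_i),\qquad \mu_p=\frac1{N_p}\sum_{i=1}^{N_p}\delta_{x_i}.
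\]
Kordyukov \cite{Kor} proved that $\mu_p$ converges in probability to $\mu_{\rm eq}=\bB^n/\int_X\bB^n$, and studied the Gaussian fluctuations of $\mathcal N_p[f]$. We ask how unlikely it is for $\mu_p$ to be near a different measure.

\subsection{Statement of the main results}
The answer involves a nonlinear substitute for $d^c$. Extend $g$ and $\bB$ holomorphically to a complexification $X_\CC$ of $X$, and identify vectors with covectors by means of $g$. The motion of a charged particle in imaginary time is given by
\begin{equation}\label{e:flow}
\dot z=-2iv,\qquad \nabla_sv=2iB_zv.
\end{equation}
Let $\mathcal C$ be the local unstable manifold of the set of equilibria $\{v=0\}$. We show in Section~\ref{s2} that for $x\in X$ and small $\eta\in T^*_xX$ there is a unique small $\mathcal J(\eta)\in T^*_xX$ such that
\[
\mathcal J(\eta)-i\eta\in\mathcal C .
\]
The map $\mathcal J$ is real-analytic and depends only on $g$ and $\bB$. It satisfies $\mathcal J(df)=d^cf+O(|df|^2)$, with no remainder if $J$ is integrable. For a real function $f\in C^2(X)$ with small gradient, define
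\begin{equation}\label{e:MA}
\begin{gathered}
\bB_f=\bB+d\big(\mathcal J(df)\big),\qquad \MA(f)=\frac{\bB_f^n}{\int_X\bB^n},\\
\mathcal E(f)=\int_0^1\!\int_Xf\,\MA(tf)\,dt .
\end{gathered}
\end{equation}
Put $\kappa=0$ if $J$ is integrable and $\kappa=1$ otherwise. For small $\varepsilon>0$, let $\mathcal U=\mathcal U_\varepsilon$ be the set of real $f\in C^2(X)$ such that
\[
\|df\|_\infty\big(1+\kappa\|\nabla df\|_\infty\big)<\varepsilon\quad\text{and}\quad \bB_f\text{ is non-degenerate}.
\]
This is an open neighborhood of $0$ in $C^2(X)$.

\begin{thm}[Free energy]\label{t:free}
There exists $\varepsilon>0$, depending on $g,\bB,V,I$, such that for every $f\in\mathcal U$,
\begin{equation}\label{e:free}
\lim_{p\to\infty}\frac1{2pN_p}\log\mathbb E\big[e^{-2p\mathcal N_p[f]}\big]=-\mathcal E(f).
\end{equation}
The differential of $\mathcal E$ at $f$ is $\MA(f)$. Under the probability measure $\mathbb P^f$ proportional to $e^{-2p\mathcal N_p[f]}\,\mathbb P$, the measure $\mu_p$ converges in probability to $\MA(f)$.
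\end{thm}

Give the space of probability measures on $X$ the weak topology, and set
\[
\mathcal I(\mu)=\sup_{f\in\mathcal U}\Big(\mathcal E(f)-\int_Xf\,d\mu\Big),\qquad \mathcal M=\{\MA(f):f\in\mathcal U\}.
\]

\begin{thm}[Large deviations]\label{t:ld}
For every closed set $\mathcal F$ and every open set $\mathcal O$ of probability measures,
\begin{align}
\limsup_{p\to\infty}\frac1{2pN_p}\log\mathbb P(\mu_p\in\mathcal F)&\le-\inf_{\mathcal F}\mathcal I,\label{e:up}\\
\liminf_{p\to\infty}\frac1{2pN_p}\log\mathbb P(\mu_p\in\mathcal O)&\ge-\inf_{\mathcal O\cap\mathcal M}\mathcal I.\label{e:low}
\end{align}
The function $\mathcal I$ vanishes only at $\mu_{\rm eq}$, and
\begin{equation}\label{e:rate}
\mathcal I(\MA(f))=\mathcal E(f)-\int_Xf\,\MA(f),\qquad f\in\mathcal U.
\end{equation}
For each $\gamma\in(0,1)$, the set $\mathcal M$ contains all probability measures whose density with respect to $\mu_{\rm eq}$ is sufficiently close to $1$ in $C^\gamma(X)$.
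\end{thm}

Thus the two bounds match at every point of $\mathcal M$, and the rate \eqref{e:rate} involves neither $V$ nor $I$. If $J$ is integrable, as it always is on a surface, then $\bB$ is a K\"ahler form and singular measures can be treated as well. The metric $g$ need not be K\"ahler.

\begin{thm}[The integrable case]\label{t:int}
Suppose that $J$ is integrable. Let $f$ be a function with sufficiently small Lipschitz constant such that $\bB+dd^cf\ge0$ as a current, and interpret \eqref{e:MA} in the sense of Bedford and Taylor. Then \eqref{e:free} and \eqref{e:rate} hold for $f$, and \eqref{e:low} remains true when all such measures $\MA(f)$ are added to $\mathcal M$.
\end{thm}

In this case \eqref{e:rate} is the pluricomplex energy of \cite{BBGZ}. For $n=1$ it is the Coulomb energy. We record two consequences.

\begin{cor}\label{c:tail}
Let $\phi\in C^2(X,\RR)$ be non-constant, and put $D(\phi)=\int_X|d\phi|^2_{g_\bB^{-1}}\,d\mu_{\rm eq}$. For all sufficiently small $s>0$, the following limit exists and satisfies
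\[
\lim_{p\to\infty}\frac1{pN_p}\log\mathbb P\Big(\frac{\mathcal N_p[\phi]}{N_p}\ge\int_X\phi\,d\mu_{\rm eq}+s\Big)=-\frac{s^2}{D(\phi)}+O(s^3).
\]
\end{cor}

\begin{cor}\label{c:hole}
Let $n=1$ and let $\Omega$ be a geodesic disc of sufficiently small fixed radius. Let $f$ solve $dd^cf=-\bB$ in $\Omega$, with $f=0$ on $\partial\Omega$. Then
\[
\log\mathbb P(\text{no point lies in }\Omega)=-\frac{|\mathcal K_I|}{2\pi}\,p^2\int_\Omega f\,\bB+o(p^2).
\]
\end{cor}

\subsection{Discussion and related works}
When $g$ is K\"ahler, $V=-\sum a_j$ and $\mathcal K_I=\{0\}$, the space $\mathcal H_p$ consists of the holomorphic sections of $L^p$. For holomorphic sections, the limit \eqref{e:free} is due to Berman and Boucksom \cite{BB}, and the large deviation principle to Berman \cite{Ber14}. Eum \cite{Eum} recently treated Stein manifolds. These results need neither analyticity nor closeness to equilibrium, but they rest on pluripotential theory.

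The paper \cite{Kor} carried Berman's results on typical fluctuations over to general operators $H_p$. For higher Landau levels in the plane, large deviations of the number of points in a disc have been studied using rotation invariance \cite{Shi,FL}. We know of no earlier determination of large deviations at speed $p^{n+1}$ for a non-integrable $J$, or for a general potential $V$ even on a surface.

Other Monge-Amp\`ere operators on almost complex manifolds use $\bB+dd^cf$ \cite{Del}, its $(1,1)$-part \cite{CTW}, or a correction of it obtained by solving an elliptic system \cite{TWWZ}. They keep $J$ fixed. Our form $\bB_f$ is closed, depends locally on $f$, and is compatible with an almost complex structure which moves with $df$. Proposition~\ref{p:nonint} shows that $(\bB+dd^cf)^n$ gives the wrong limit in Theorem~\ref{t:free} whenever $J$ is not integrable.

To prove Theorem~\ref{t:free}, we continue the eigensections to $X_\CC$ and extend the weight $e^{-2pf}$ by solving an eikonal equation. The trace of $H_p$ on $\mathcal H_p$ is $O(N_p)$ for every choice of norm. This forces the weighted Bergman measure to concentrate on a manifold $Y\subset X_\CC$ of complex guiding centers, where a local computation identifies it. The maximum principle then brings the information back to $X$.

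Several ingredients have earlier sources. Magnetic flows at finite imaginary time were studied by Hall and Kirwin \cite{HK}. Replacing the symbols of $\bar\partial$ by an involutive ideal, as $\mathcal C$ does, goes back to Boutet de Monvel and Guillemin \cite{BG}. Weights built from unstable manifolds appear in the work of Helffer and Sj\"ostrand \cite{HeS}, and determinants were related to complex deformations of phase space by Melin and Sj\"ostrand \cite{MS}. For the view of K\"ahler potentials as complexified Hamiltonian deformations, see \cite{Don,DZ}. Deriving a limit measure from a local upper bound and a dimension count is Berman's method \cite{Ber09}.

Section~\ref{s2} contains the geometric constructions, and Section~\ref{s3} the asymptotics of weighted Bergman measures in the complex domain. The main results are proved in Section~\ref{s4}. In Section~\ref{s5} we examine the rate function and compare it with the variance formula of \cite{Kor}.

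\section{The magnetic flow in imaginary time}\label{s2}

\subsection{Complexification}
By the Poincar\'e lemma, $L$ has local unitary frames in which $\nabla^L=d-iA$ with $A$ analytic, and the transition functions between such frames are analytic. Hence $L$, $\nabla^L$ and $H_p$ extend holomorphically to a neighborhood of $X$ in $X_\CC$. Unless otherwise stated, charts are complexified real charts from a fixed finite atlas. The operators $\partial,\bar\partial$ refer to $X_\CC$.

Fix a smooth Hermitian metric on $X_\CC$ extending $g$, and denote its volume form by $dm$. On the holomorphic cotangent bundle, put
\[
q(\zeta)=g^{-1}(\zeta,\zeta),\qquad \sigma=d(\zeta\,dz)+\bB .
\]
With $v=g^{-1}\zeta$, the Hamilton equations of $q$ are $\dot z=2v$, $\nabla_tv=-2Bv$. Setting $t=-is$ gives \eqref{e:flow}, so this flow preserves $q$ and $\sigma$.

Define $\tau(\exp_x(i\xi))=|\xi|^2$ for small $\xi\in T_xX$, and let $X_r=\{\tau<r^2\}$. In a chart, $\tau(x+i\xi)=g_x(\xi,\xi)+O(|\xi|^3)$. Therefore
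\begin{equation}\label{e:tau}
q\big(\tfrac2i\partial\tau\big)=4\tau+O(\tau^{3/2}).
\end{equation}

Let $h$ be a smooth Hermitian metric on $L$ over $X_r$. In a holomorphic frame $e$, write $|e|_h=e^{-\Phi}$ and $\nabla^L=d-iA$, and set
\begin{equation}\label{e:zeta}
\zeta_h=\tfrac2i\partial\Phi-A,\qquad \omega_h=2i\partial\bar\partial\Phi=d\zeta_h+\bB .
\end{equation}
These forms do not depend on the frame. The first is of type $(1,0)$, and the second is real of type $(1,1)$. Multiplying $h$ by $e^{-2\phi}$ adds $\frac2i\partial\phi$ to $\zeta_h$, and $\Im(\frac2i\partial\phi)=-d\phi$.

\subsection{The unstable manifold}
For $y\in X_\CC$ near $X$, let $E_y$ be the spectral subspace of $iB_y$ for the eigenvalues with positive real part. For $y\in X$, we have $E_y=T^{0,1}_yX$, and $iB_y=|B_y|$ on $E_y$. Fix $0<c_0<2\min_Xa_1$ and a small $r_*>0$. We regard $X$ as a subset of the zero section.

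\begin{lem}\label{l:unst}
Near $X$, the initial values of the solutions of \eqref{e:flow} satisfying $|v(s)|\le r_*e^{c_0s}$ for $s\le0$ form a complex submanifold $\mathcal C$ of dimension $3n$, tangent to the flow. The limit $G=\lim_{s\to-\infty}z(s)$ is a holomorphic map $\mathcal C\to X_\CC$, and
\begin{equation}\label{e:cois}
q|_{\mathcal C}=0,\qquad \sigma|_{\mathcal C}=G^*\bB .
\end{equation}
In a chart, $\mathcal C$ is parametrized holomorphically by $y=G$ and small $w\in E_y$, with
\begin{equation}\label{e:param}
z=z(y,w)=y-B_y^{-1}w+O(|w|^2),\qquad v=w+O(|w|^2).
\end{equation}
\end{lem}

\begin{proof}
We use the Lyapunov-Perron method. In a chart, a solution with limit $y$ satisfies
\[
z(s)=y-2i\int_{-\infty}^sv(t)\,dt,\qquad \dot v=2iB_yv+F,
\]
where $F$ is holomorphic in $(y,z,v)$ and $F=O(|v|^2+|v||z-y|)$. Let $\pi_+$ be the spectral projection onto $E_y$, let $\pi_-=1-\pi_+$, and put $w=\pi_+v(0)$. For exponentially decaying $v$, the equation is equivalent to
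\[
v(s)=e^{2isB_y}w-\int_s^0e^{2i(s-t)B_y}\pi_+F\,dt+\int_{-\infty}^se^{2i(s-t)B_y}\pi_-F\,dt .
\]
The integral terms are quadratically small in the norm $\sup_{s\le0}e^{-c_0s}|v(s)|$. So, for small $w$, the right-hand side is a contraction of the ball of radius $r_*$. Its fixed point is holomorphic in $(y,w)$ and equals $e^{2isB_y}w+O(|w|^2)$. This gives \eqref{e:param}, which is an embedding.

The decay condition is preserved by backward time shifts, so the flow is tangent to $\mathcal C$. The flow maps on $\mathcal C$ are holomorphic and converge uniformly to $(G,0)$ as $s\to-\infty$, hence they converge with derivatives. Since they preserve $q$ and $\sigma$, we obtain \eqref{e:cois}.
\end{proof}

If $(z,v)$ is close to $X$ and $v\in E_z+O(|v|^2)$, which is the case on $\mathcal C$, then along the flow
\begin{equation}\label{e:lyap}
\frac d{ds}|v|^2=4\Re\langle iB_zv,v\rangle+O(|v|^3)\ge2c_0|v|^2 .
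\end{equation}

The fiber of $\mathcal C$ over $x\in X$ is tangent at $0$ to $T_x^{0,1}X\cong T_x^{*1,0}X$, and $\Im$ maps this space isomorphically onto $T_x^*X$. So the part of $\mathcal C$ over $X$ is the image of a real-analytic map
\[
\iota(\eta)=\mathcal J(\eta)-i\eta,\qquad \mathcal J(\eta)=-\eta\circ J+O(|\eta|^2),
\]
defined for small $\eta\in T^*X$. This defines the map $\mathcal J$ of the introduction.

The map $G\circ\iota$ is the identity on $X$. By \eqref{e:param}, its vertical differential there has image $T^{0,1}X$, a real complement of $TX$. Hence it is a diffeomorphism between neighborhoods of $X$ in $T^*X$ and in $X_\CC$. Consider the submersion
\[
\Theta=(G\circ\iota)^{-1}\circ G:\mathcal C\to T^*X,\qquad \Theta\circ\iota=\mathrm{id}.
\]
Its fibers, which are those of $G$, will be called \emph{leaves}. By \eqref{e:param}, they project to complex $n$-dimensional submanifolds of $X_\CC$. In a chart we write $\Theta=(\chi,\eta)$, where $\chi\in X$ is the base point.

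\begin{lem}\label{l:int}
If $J$ is integrable, then $\mathcal J(\eta)=-\eta\circ J$, and $\chi$ depends only on $z$.
\end{lem}

\begin{proof}
Since $B$ is skew-symmetric for $g$, the bundle $E$ is maximal isotropic for both $g$ and $\bB$. By analytic continuation it is involutive. The manifold $\mathcal C'=\{v\in E_z\}$ is cut out by the functions $\zeta(U)$, where $U$ runs over local holomorphic sections of $E$. Their Poisson brackets are combinations of $\zeta([U,U'])$ and $\bB(U,U')$, so $\mathcal C'$ is coisotropic. As $q$ vanishes on $\mathcal C'$, the flow is tangent to it. By \eqref{e:lyap}, $\mathcal C'\subset\mathcal C$ near $X$, and the dimensions agree. This gives the first claim.

Trajectories in $\mathcal C$ now have $\dot z\in E_z$. Thus $z$, $G$ and $\chi$ lie on the same local integral manifold of $E$, and such a manifold meets $X$ only once.
\end{proof}

\subsection{Extension of a weight}
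For smooth real $f$ with small gradient, let $\mathcal C_f$ be the preimage of the graph of $df$ under $\Theta$. It is a union of leaves, so the flow is tangent to it. The map $y_f=G\circ\iota\circ df$ embeds $X$ in $X_\CC$. We write $Y=y_f(X)$.

\begin{prop}\label{p:ext}
There exist $C_0,C_1\ge2$ such that the following holds for all sufficiently small $\varepsilon_0>0$. Suppose that $f\in C^\infty(X,\RR)$ and $r>0$ satisfy
\begin{equation}\label{e:adm}
C_0\|df\|_\infty<r,\quad r(1+\kappa\|\nabla df\|_\infty)<\varepsilon_0,\quad \bB_f\text{ is non-degenerate}.
\end{equation}
Then $e^{-2f}h^L$ extends to a metric $h_f$ over $X_{3C_1r}$ such that the graph of $\zeta_f:=\zeta_{h_f}$ is the part of $\mathcal C_f$ over this tube. The metric depends smoothly on parameters in $f$. Put $\rho=|g^{-1}\zeta_f|^2$, and let $\nu$ be the real vector field $\dot z=-2ig^{-1}\zeta_f(z)$. Then:
\begin{enumerate}
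\item[(i)] $q(\zeta_f)=0$, the zero set of $\zeta_f$ is $Y\subset X_{r/2}$, and $y_f^*\bB=\bB_f$;
\item[(ii)] $\omega_{h_f}\ge0$, and its kernel is the tangent space to the projected leaves;
\item[(iii)] $\nu\rho\ge2c_0\rho$ and $\rho\ge c\dist(\cdot,Y)^2$, and $\nu\tau>0$ outside $X_{r/2}$;
\item[(iv)] for each $z\in X_r$ there is a holomorphic map $\psi$ from $\{|t|\le2\}$ to a projected leaf with $\psi(0)\in X$, $\psi(1)=z$ and $\psi(t)\in X_{C_1r|t|/4}$ for $t\neq0$;
\item[(v)] the pair $(tf,r)$ satisfies \eqref{e:adm} for $0\le t\le1$.
\end{enumerate}
\end{prop}

\begin{proof}
In this proof, $c$ and $C$ depend only on $g$ and $\bB$. The constants $C_0,C_1$ are determined in the proofs of (iii) and (iv), and $\varepsilon_0$ is chosen after them.

The pair $(z,\eta)$ is a coordinate system on $\mathcal C$ near $X$, because $\eta=-\Im\zeta$ over real points. In these coordinates, $\chi(z,\eta)=z$ for real $z$. Together with Lemma~\ref{l:int}, this gives $|\partial_\eta\chi|\le C\kappa|\Im z|$. The set $\mathcal C_f$ is defined by
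\[
\eta=df(\chi(z,\eta)).
\]
By \eqref{e:adm}, the right-hand side is a contraction in $\eta$ for $z\in X_{3C_1r}$. So $\mathcal C_f$ is the graph of a smooth $(1,0)$-form $\zeta_f$ there, depending smoothly on parameters. The map $\chi_f=\chi\circ\zeta_f$ is a submersion and a retraction onto $X$, and its fibers are the projected leaves.

We have $G\circ\zeta_f=y_f\circ\chi_f$, so \eqref{e:cois} gives $d\zeta_f+\bB=\chi_f^*y_f^*\bB$. Restricting to $X$, where $\zeta_f=\mathcal J(df)-i\,df$, we find $y_f^*\bB=\bB_f$. Thus
\begin{equation}\label{e:curv}
d\zeta_f+\bB=\chi_f^*\bB_f ,
\end{equation}
which is real. Let $h_*$ be a fixed smooth extension of $h^L$. By \eqref{e:zeta} and \eqref{e:curv}, the form $\Im(\zeta_f-\zeta_{h_*})$ is closed, and its restriction to $X$ is $-df$. It therefore equals $-d\tilde f$ for an extension $\tilde f$ of $f$. Put $h_f=e^{-2\tilde f}h_*$. A $(1,0)$-form is determined by its imaginary part, so $\zeta_{h_f}=\zeta_f$. The points $y\in Y$ satisfy $|\Im y|\le C\|df\|_\infty$, and (i) follows for large $C_0$.

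(ii) By \eqref{e:curv}, $\omega_{h_f}$ has the stated kernel, and hence has constant signature. For $x\in X$, identify $T_xX$ with the quotient of $T_xX_\CC$ by the tangent space to the projected leaf. This gives a complex structure $J_f$ on $T_xX$, and $\omega_{h_f}$ induces the form $\bB_f$ on the quotient. The structure $J_f$ is a smooth function of $(x,df(x))$, with $J_f=J+O(|df|)$. At a minimum point of $f$, we have $J_f=J$ and
\[
\bB_f(u,Ju)=\bB(u,Ju)+\nabla df(u,u)+\nabla df(Ju,Ju)>0,\qquad u\ne0.
\]
This proves (ii), and shows that $\bB_f(u,J_fu)>0$ at every point.

(iii) The first two inequalities follow from \eqref{e:lyap} and \eqref{e:param}. Write $z=x+i\xi$. Since $\Im$ is injective on $E_y$, the parameter $w$ of the point $\zeta_f(z)$ satisfies
\begin{equation}\label{e:w}
|w|\le C|\Im(z-y)|\le C(|\xi|+\|df\|_\infty).
\end{equation}
By \eqref{e:param}, $\dot z=2iB_y(z-y)+O(|w|^2)$. On $E_y$, the operator $iB_y$ differs from the real operator $|B_x|$ by $O(|y-x|)$. Hence $\dot\xi=2|B_x|\xi+O(\|df\|_\infty+|\xi|^2)$, and
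\[
\nu\tau\ge c|\xi|^2-C|\xi|\big(\|df\|_\infty+|\xi|^2\big).
\]
This is positive outside $X_{r/2}$ if $C_0$ is large and $\varepsilon_0$ is small.

(iv) Let $(y,w_1)$ be the parameters of $\zeta_f(z)$, and $(y,w_0)$ those of $\zeta_f(\chi_f(z))$. Take $\psi(t)=z(y,w_0+t(w_1-w_0))$. By \eqref{e:w}, $|\psi'|\le Cr$. This determines $C_1$.

(v) The map $\mathcal J(t\eta)-t\mathcal J(\eta)$ vanishes at $t=1$, is $O(|\eta|^2)$, and is identically zero if $\kappa=0$. It follows that
\[
\big|\bB_{tf}-(1-t)\bB-t\bB_f\big|\le C(1-t)\varepsilon_0 .
\]
Since $\bB(u,J_fu)\ge c|u|^2$ and $\bB_f(u,J_fu)>0$, we get $\bB_{tf}(u,J_fu)>0$ for $u\ne0$.
\end{proof}

\section{Asymptotic behavior of weighted Bergman measures}\label{s3}

In this section, $f$ and $r$ satisfy \eqref{e:adm}, and constants may depend on them. We will decrease $\varepsilon_0$ twice, each time in a way that depends only on $g,\bB,V,I$.

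\subsection{A weighted estimate}

\begin{lem}\label{l:cont}
There exists $r_0>0$, independent of $p$, such that every eigensection of $H_p$ extends holomorphically to $X_{r_0}$.
\end{lem}

\begin{proof}
By analytic elliptic regularity, an eigensection extends to some tube. Zerner's theorem \cite[Theorem 9.4.7]{Hor} says that a holomorphic solution of a linear holomorphic differential equation extends across every non-characteristic point of a $C^1$ boundary. By \eqref{e:tau}, the hypersurface $\partial X_t$ is non-characteristic for $0<t<r_0$, with $r_0$ independent of $p$. So the largest tube of extension has radius at least $r_0$.
\end{proof}

Assume that $3C_1\varepsilon_0<r_0$. Fix a smooth nondecreasing function $\theta$ on $[0,1)$ which vanishes on $[0,\frac14]$ and equals $-\log(1-t)$ near $t=1$. For $\delta\ge0$ and $\ell\in[r,2C_1r]$, define a metric over $X_\ell$ and a norm on $\mathcal H_p$ by
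\begin{equation}\label{e:h}
h=e^{-2(\delta\rho+\theta(\tau/\ell^2))}h_f,\qquad \|u\|^2_{f,\delta,\ell}=\int_{X_\ell}|u|_h^2\,dm .
\end{equation}
Here $|\cdot|_h$ is the norm induced on $L^p$. The Bergman function and the normalized Bergman measure are
\[
b_p(z)=\sup\big\{|u(z)|_h^2:u\in\mathcal H_p,\ \|u\|_{f,\delta,\ell}=1\big\},\qquad m_p=N_p^{-1}b_p\,dm .
\]
For any orthonormal basis $(u_j)$ we have $b_p=\sum|u_j|_h^2$, so $m_p$ is a probability measure. Put $\vartheta=\theta'(\tau/\ell^2)$.

\begin{lem}\label{l:gard}
There exist $\delta_0,c,C>0$ such that, for $0\le\delta\le\delta_0$, $r\le\ell\le2C_1r$ and large $p$,
\begin{gather}
\Re q(\zeta_h)\ge c(\delta\rho+\vartheta^2),\label{e:ell}\\
\Re\langle H_pu,u\rangle_{f,\delta,\ell}\ge\int\big(cp(\delta\rho+\vartheta^2)-C\big)|u|_h^2\,dm,\qquad u\in\mathcal H_p,\label{e:gard}\\
\int(\delta\rho+\vartheta^2)\,dm_p\le C/p.\label{e:tight}
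\end{gather}
The constants are uniform for compact smooth families of $f$ with the same $r$.
\end{lem}

\begin{proof}
Since $q(\zeta_f)=0$, every real function $\phi$ satisfies
\begin{equation}\label{e:expand}
\Re q\big(\zeta_f+\tfrac2i\partial\phi\big)=\nu\phi+\Re q\big(\tfrac2i\partial\phi\big).
\end{equation}
Take $\phi=\delta\rho+\theta(\tau/\ell^2)$. We have $|d\rho|^2\le C\rho$, and $\vartheta=0$ on $X_{r/2}$. By Proposition~\ref{p:ext}(iii) and \eqref{e:tau}, the right-hand side is at least
\[
c(\delta\rho+\vartheta+\vartheta^2)-C(\delta^2\rho+\delta\vartheta).
\]
This gives \eqref{e:ell} for small $\delta_0$.

In a chart, $pH_p=\sum g^{jk}\Pi_j\Pi_k+\sum c^k\Pi_k+pV$, where $\Pi_j=-i\partial_{z_j}-pA_j$ and the $c^k$ are independent of $p$. For holomorphic $u,u'$ and a smooth cutoff $a$, integration by parts with respect to Lebesgue measure gives
\[
\int a\,(\Pi_ju')\,\bar u\,e^{-2p\Phi}=\int\big(pa\,\zeta_{h,j}+i\partial_{z_j}a\big)\,u'\,\bar u\,e^{-2p\Phi}.
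\]
Apply this twice, using a partition of unity. There are no terms from $\partial X_\ell$, because the weight vanishes there to order $2p$. Since $|\zeta_h|+|\nabla\zeta_h|\le C(1+\vartheta^2)$, the result is
\[
\langle H_pu,u\rangle_{f,\delta,\ell}=\int\big(p\,q(\zeta_h)+O(1+\vartheta^2)\big)|u|_h^2\,dm,
\]
and \eqref{e:gard} follows.

Finally, sum \eqref{e:gard} over a basis of $\mathcal H_p$ that is orthonormal for \eqref{e:h}. The left-hand side becomes the trace of $H_p$ on $\mathcal H_p$. This is the sum of the eigenvalues, so it is at most $\beta N_p$. We obtain \eqref{e:tight}.
\end{proof}

\subsection{The model operator}
For the rest of the section, fix $\delta=\delta_0$ and $\ell=r$, and write $\|\cdot\|$ for the norm \eqref{e:h}.

The form $\zeta_h$ vanishes at the points of $Y$, so $\omega_h|_Y=\bB|_Y$ is symplectic. Moreover, $\omega_h>0$ at these points. Indeed, the Hessian of $\rho$ is nonnegative there, and by \eqref{e:param} it is positive along the projected leaves, which form the kernel of $\omega_{h_f}\ge0$.

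Given $y\in Y$, choose holomorphic coordinates centered at $y$ and a holomorphic frame with $A(0)=0$ and $\Phi(0)=0$. Locally, these choices can be made continuously in $y$. Then $d\Phi(0)=0$. Let $A^{(1)}$ be the linear part of $A$ and $\Phi_2$ the quadratic part of $\Phi$. Under the rescaling $z=Z/\sqrt p$, the function $p\Phi$ converges to $\Phi_2$, and the coefficients of $H_p$ converge to those of
\[
H^{(y)}=\sum g^{jk}(y)\big(-i\partial_{Z_j}-A_j^{(1)}\big)\big(-i\partial_{Z_k}-A_k^{(1)}\big)+V(y).
\]
The convergence is locally uniform, also when the centers are points $y_p\in Y$ tending to $y$.

Let $F_y$ be the Hilbert space of entire functions $U$ on $\CC^{2n}$ with $Ue^{-\Phi_2}\in L^2$, for the measure $dm$ frozen at $y$. Let $F'_y$ be the space of entire $U$ for which $Ue^{-\Phi_2}$ has polynomial growth. Let $\Gamma$ be the circle with diameter $[\alpha,\beta]$. We use two classical facts.

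\smallskip
\emph{Bargmann transforms} (\cite{HiS}, \cite[Chapter 13]{Zw}). Identify $(\CC^{2n},\omega_h(y))$ with $T^*\RR^{2n}$ by any real-linear symplectic map. There is a unitary operator $T:L^2(\RR^{2n})\to F_y$ which extends to a bijection $\mathcal S'\to F_y'$. It conjugates the Weyl quantization of a holomorphic quadratic polynomial $P(Z,\Xi)$ to that of the function $Z\mapsto P(Z,\frac2i\partial\Phi_2(Z))$. Up to a phase, the normalized reproducing kernel $k_Z$ of $F_y$ corresponds to the Heisenberg translate by $Z$ of a fixed unit vector. The Bergman measure of $F_y$ is $(2\pi)^{-2n}$ times the symplectic volume.

\smallskip
\emph{Quadratic operators} (\cite[Theorem 3.5]{Sj}; see also \cite{HSV}). Let $Q$ be a complex quadratic form on $T^*\RR^n$ with $\Re Q$ positive definite. Write the eigenvalues of its Hamilton vector field as $\pm2i\lambda_j$, with $\Re\lambda_j>0$. Then the Weyl quantization $Q^w$ has compact resolvent. Its eigenvalues, counted with algebraic multiplicity, are $\sum(2k_j+1)\lambda_j$ for $\mathbf k\in\ZZ_+^n$. By global ellipticity, its tempered eigenfunctions are Schwartz functions.

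\begin{lem}\label{l:model}
If $\varepsilon_0$ is small enough, then for $y\in Y$ and $\lambda\in\Gamma$ the operator $H^{(y)}-\lambda$ is injective on $F'_y$ and invertible in $F_y$. Let $b^{(y)}$ be the Bergman function of the range of its Riesz projection for $\Gamma$. If $N_y$ is the normal space to $Y$ and $dy$ is the Riemannian measure on $Y$, then
\begin{equation}\label{e:dens}
\Big(\int_{N_y}b^{(y)}(Z)\,dZ\Big)dy=\frac{|\mathcal K_I|}{(2\pi)^n}\,\frac{\bB^n|_Y}{n!}.
\end{equation}
\end{lem}

\begin{proof}
The operator $T^{-1}H^{(y)}T-V(y)$ has Weyl symbol $Q(Z)=q_y(\zeta^{(1)}(Z))$, where $\zeta^{(1)}$ is the linear part of $\zeta_h$. Write $Z=(Z',Z'')$, with $Z'\in T_yY$ and $Z''$ in its symplectic orthogonal complement. Since $\zeta^{(1)}$ vanishes on $T_yY$, the form $Q$ depends only on $Z''$. By \eqref{e:ell}, $\Re Q\ge c|Z''|^2$. For an identification adapted to this splitting,
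\[
T^{-1}H^{(y)}T=1\otimes\big(Q^w+V(y)\big)\quad\text{on }L^2(\RR^n)\otimes L^2(\RR^n).
\]

The eigenvalues of the Hamilton field of $Q$ in the variables $Z''$ are the nonzero eigenvalues of the Hamilton field of $q_y(\Xi-A^{(1)}(Z))$, that is, the eigenvalues of $-2B_y$. So the eigenvalues of $Q^w+V(y)$ are given by \eqref{e:levels} at the complex point $y$, with $a_j(y)$ the eigenvalues of $iB_y$ on $E_y$. For small $\varepsilon_0$, continuity shows that none of them lies on $\Gamma$ and that exactly $|\mathcal K_I|$ lie inside. This gives invertibility. Injectivity on $\mathcal S'$ follows by pairing with test functions in the first variable.

The range of the Riesz projection is $T(L^2(\RR^n)\otimes S)$, where $\dim S=|\mathcal K_I|$. Let $\pi_S$ be the orthogonal projection onto $S$. The Bergman measure of this range is
\[
(2\pi)^{-2n}\,\|(1\otimes\pi_S)T^{-1}k_Z\|^2\,dZ'\,dZ'',
\]
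where $dZ'$ and $dZ''$ are the symplectic volumes. The squared norm does not depend on $Z'$. By the orthogonality relations for the Heisenberg group, its integral in $Z''$ is $(2\pi)^n\dim S$. Because of the invariance in $Z'$, integration along $N_y$ gives the same measure on $T_yY$. This is \eqref{e:dens}.
\end{proof}

\subsection{The limit measure}

\begin{lem}\label{l:res}
There exists $c>0$ such that $\|(H_p-\lambda)u\|\ge c\|u\|$ for all large $p$, all $\lambda\in\Gamma$ and all $u\in\mathcal H_p$.
\end{lem}

\begin{proof}
Otherwise, along a subsequence, there are unit vectors $u_p$ and points $\lambda_p\to\lambda\in\Gamma$ such that $u_p'=(H_p-\lambda_p)u_p$ has norm at most $\epsilon_p$, where $0<\epsilon_p\to0$. By \eqref{e:gard}, for some fixed $K$, at least half of the mass of $|u_p|_h^2$ lies within distance $K/\sqrt p$ of $Y$. Let $D_y$ be the ball of radius $2K/\sqrt p$ around $y$, and let $W_y(z)=(1+\sqrt p\dist(z,y))^{-2n-1}$. As $\dim Y=2n$, we have
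\[
p^n\int_Y\int_{D_y}|u_p|_h^2\,dm\,dy\ge c,\qquad \sup_z\ p^n\int_YW_y(z)\,dy\le C.
\]
Consequently, there are points $y_p\in Y$ with
\[
\int W_{y_p}\big(|u_p|_h^2+\epsilon_p^{-2}|u'_p|_h^2\big)\,dm\le C'\int_{D_{y_p}}|u_p|_h^2\,dm .
\]
We may assume that $y_p\to y$. Rescale $u_p$ around $y_p$, and normalize it to have mass one on the rescaled ball. By Montel's theorem, a subsequence converges locally uniformly to an entire function $U\ne0$ with $(H^{(y)}-\lambda)U=0$. By Fatou's lemma, $(1+|Z|)^{-2n-1}|U|^2e^{-2\Phi_2}$ is integrable, and so $U\in F_y'$ by the mean value inequality. This contradicts Lemma~\ref{l:model}.
\end{proof}

\begin{prop}\label{p:berg}
The measures $m_p$ converge weakly to $(y_f)_*\MA(f)$.
\end{prop}

\begin{proof}
Fix $y\in Y$, and let $z_p$ be points with $\sqrt p\,z_p\to Z$ in the coordinates centered at $y$. We claim that
\begin{equation}\label{e:morse}
\limsup_{p\to\infty}p^{-2n}b_p(z_p)\le b^{(y)}(Z).
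\end{equation}
Pass to a subsequence realizing the upper limit. Take unit vectors $u_p$ with $|u_p(z_p)|_h^2=b_p(z_p)$, and put $u_{p,\lambda}=(\lambda-H_p)^{-1}u_p\in\mathcal H_p$. Then
\[
u_p=\frac1{2\pi i}\oint_\Gamma u_{p,\lambda}\,d\lambda .
\]
By Lemma~\ref{l:res} and the resolvent identity, $u_{p,\lambda}$ is bounded and Lipschitz in $\lambda\in\Gamma$, uniformly in $p$.

Along a further subsequence, $p^{-n}u_p(\cdot/\sqrt p)$ and $p^{-n}u_{p,\lambda}(\cdot/\sqrt p)$ therefore converge locally uniformly, and uniformly in $\lambda$. Their limits $U$ and $U_\lambda$ lie in $F_y$ by Fatou's lemma, and
\[
\|U\|_{F_y}\le1,\qquad(\lambda-H^{(y)})U_\lambda=U,\qquad U=\frac1{2\pi i}\oint_\Gamma U_\lambda\,d\lambda .
\]
By Lemma~\ref{l:model}, $U$ belongs to the range of the Riesz projection. This proves \eqref{e:morse}.

For fixed $K$, the mean value inequality shows that $p^{-2n}b_p$ is uniformly bounded within distance $K/\sqrt p$ of $Y$. By \eqref{e:tight}, the complement of this region has $m_p$-measure $O(K^{-2})$. Use normal coordinates around $Y$, rescale the normal variable, apply the reverse Fatou lemma, and then let $K\to\infty$. By \eqref{e:morse}, \eqref{e:dens} and \eqref{e:N}, every continuous $\phi\ge0$ on $\overline{X_r}$ satisfies
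\[
\limsup_{p\to\infty}\int\phi\,dm_p\le\frac{\int_Y\phi\,\bB^n}{\int_X\bB^n}=\int_X(\phi\circ y_f)\,\MA(f).
\]
So every weak limit of $m_p$ is dominated by $(y_f)_*\MA(f)$. Both are probability measures, because $\bB_f$ is symplectic and cohomologous to $\bB$. Hence they coincide.
\end{proof}

\section{Proofs of the main results}\label{s4}

To a Hilbert norm on $\mathcal H_p$ we attach the number $\frac1{2pN_p}\log\det(\langle s_i,s_j\rangle)$. For the norm \eqref{e:h}, denote it by $\mathcal L_p(f,\delta,\ell)$. For the norm
\[
\|u\|_f^2=\int_X|u|^2e^{-2pf}\,dv_X,
\]
denote it by $\mathcal L_p(f)$. Andr\'eief's identity gives
\begin{equation}\label{e:andr}
\mathbb E\big[e^{-2p\mathcal N_p[f]}\big]=e^{2pN_p\mathcal L_p(f)}.
\end{equation}
If the metric in \eqref{e:h} is written as $e^{-2\phi_t}h_*$ and depends on a parameter $t$, differentiation of the determinant gives
\begin{equation}\label{e:var}
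\frac d{dt}\mathcal L_p=-\int\partial_t\phi_t\,dm_p .
\end{equation}
The next lemma relates the real and complex domains.

\begin{lem}\label{l:comp}
Suppose that $(f,r)$ satisfies \eqref{e:adm}, that $0\le\delta\le\delta_0$, and that $r\le\ell\le2C_1r$. Then $\mathcal L_p(f,\delta,\ell)-\mathcal L_p(f)\to0$.
\end{lem}

\begin{proof}
By \eqref{e:var} and \eqref{e:tight},
\[
|\partial_\delta\mathcal L_p|\le C\min\big(1,(p\delta)^{-1}\big),\qquad|\partial_\ell\mathcal L_p|\le C\int\vartheta\,dm_p\le Cp^{-1/2}.
\]
So all the numbers $\mathcal L_p(f,\delta,\ell)$ agree up to $o(1)$. Let $\|\cdot\|_1$ and $\|\cdot\|_2$ be the norms with $\delta=0$ and with $\ell=r$ and $\ell=2C_1r$, respectively. Let $\mathcal L^{(1)}_p$ and $\mathcal L^{(2)}_p$ be the corresponding numbers.

For $u\in\mathcal H_p$, put $M(t)=\sup_{X_t}|u|_{h_f}$ and $M(0)=\sup_X|u|_{h_f}$. The mean value inequality on balls of radius $1/p$ gives
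\begin{equation}\label{e:sub}
\|u\|_f\le CM(C_1r/2)\le Cp^{2n}\|u\|_2 .
\end{equation}
Hence $\mathcal L_p(f)\le\mathcal L_p^{(2)}+o(1)$.

For the converse, normalize $M(C_1r/2)=1$ and fix a small $\epsilon>0$. We have three estimates, with $C$ independent of $\epsilon$.

(a) By Proposition~\ref{p:ext}(ii), $\log|u|_{h_f}$ is subharmonic on the discs in part (iv) of that proposition. The three circles theorem gives $M(r)\le M(\epsilon)^{\gamma_1}$, where $\gamma_1\in(0,1)$ depends on $\epsilon$ but not on $p$ or $u$.

(b) For $x+i\xi\in X_\epsilon$, consider $t\mapsto u(x+t\xi)$ on the upper half of the disc $|t|\le2$. The diameter is mapped into $X$, and the weight $p\Phi$ of $h_f$ oscillates by at most $C\epsilon p$. The two constants theorem gives $M(\epsilon)\le e^{C\epsilon p}M(0)^{\gamma_2}$, with an absolute constant $\gamma_2\in(0,1)$.

(c) By Cauchy's estimates, $|u|_{h_f}$ is $Cp$-Lipschitz on $X$. It is thus at least $M(0)/2$ on a ball of radius $cM(0)/p$, and $M(0)^{n+1}\le Cp^n\|u\|_f$.

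Combine these estimates with \eqref{e:sub} and restore homogeneity. For large $p$ and some $\gamma=\gamma(\epsilon)\in(0,1)$, we get
\[
\frac{\|u\|_1}{\|u\|_2}\le p^C\Big(e^{C\epsilon p}\,\frac{\|u\|_f}{\|u\|_2}\Big)^\gamma,\qquad u\in\mathcal H_p\setminus\{0\}.
\]
By the min-max principle, the same inequality holds between the $j$th singular values of $\|\cdot\|_1$ and of $\|\cdot\|_f$ relative to $\|\cdot\|_2$. Taking the product over $j$, we obtain
\[
\mathcal L^{(1)}_p-\mathcal L_p^{(2)}\le\gamma\big(C\epsilon+\mathcal L_p(f)-\mathcal L_p^{(2)}\big)+o(1).
\]
The left-hand side tends to zero. So $\liminf(\mathcal L_p(f)-\mathcal L_p^{(2)})\ge-C\epsilon$, and $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}]
Set $\varepsilon=\varepsilon_0/C_0$. Let $f_t=f_0+t\phi$, $0\le t\le1$, be smooth functions satisfying \eqref{e:adm} with a common $r$. Write $h_{f_t}=e^{-2\tilde f_t}h_*$. By \eqref{e:var},
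\[
\frac d{dt}\mathcal L_p(f_t,\delta_0,r)=-\int\big(\partial_t\tilde f_t+\delta_0\,\partial_t\rho_t\big)\,dm_{p,t}.
\]
The integrand is bounded, and $\partial_t\rho_t$ vanishes on $Y_t$.

Differentiating the equation $q(\zeta_{f_t})=0$ and using \eqref{e:expand}, we find $\nu_t(\partial_t\tilde f_t)=0$. The backward trajectory of $\nu_t$ from $x\in X$ stays in $X_r$ and converges to $y_{f_t}(x)$. Therefore
\[
\partial_t\tilde f_t(y_{f_t}(x))=\partial_t\tilde f_t(x)=\phi(x).
\]
Proposition~\ref{p:berg}, dominated convergence and Lemma~\ref{l:comp} now give
\begin{equation}\label{e:seg}
\lim_{p\to\infty}\big(\mathcal L_p(f_1)-\mathcal L_p(f_0)\big)=-\int_0^1\!\int_X\phi\,\MA(f_t)\,dt .
\end{equation}

Every smooth $f\in\mathcal U$ satisfies \eqref{e:adm} for some $r$. By Proposition~\ref{p:ext}(v), we may apply \eqref{e:seg} to $f_t=tf$. As $\mathcal L_p(0)=0$, this proves \eqref{e:free} for smooth $f$. The general case follows by approximation, since $\mathcal L_p$ is $1$-Lipschitz for the uniform norm and $\mathcal E$ is continuous in $C^2$.

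The conditions \eqref{e:adm} hold with a common $r$ on a small $C^2$-ball around any $f\in\mathcal U$. Hence \eqref{e:seg} and approximation also give, for $\phi\in C^2(X,\RR)$ and small $t$,
\[
\mathcal E(f+t\phi)-\mathcal E(f)=\int_0^t\!\int_X\phi\,\MA(f+s\phi)\,ds .
\]
This identifies the differential of $\mathcal E$. It also shows that
\[
\lim_{p\to\infty}\frac1{2pN_p}\log\mathbb E^f\big[e^{-2pt\mathcal N_p[\phi]}\big]=-t\int_X\phi\,\MA(f)+o(t).
\]
By Markov's inequality with small $t$ of either sign, $\int\phi\,d\mu_p\to\int\phi\,\MA(f)$ in $\mathbb P^f$-probability. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ld}]
We follow the usual G\"artner-Ellis argument. For any probability measure $\mu$, any open neighborhood $\mathcal O$ of $\mu$ and any $f\in\mathcal U$, formula \eqref{e:andr} gives
\[
\mathbb P(\mu_p\in\mathcal O)=e^{2pN_p\mathcal L_p(f)}\,\mathbb E^f\Big[e^{2pN_p\int f\,d\mu_p}\,\mathbf 1_{\{\mu_p\in\mathcal O\}}\Big].
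\]
Suppose that the integral of $f$ oscillates by at most $\epsilon$ on $\mathcal O$. Then
\[
\limsup_{p\to\infty}\frac1{2pN_p}\log\mathbb P(\mu_p\in\mathcal O)\le-\mathcal E(f)+\int f\,d\mu+\epsilon .
\]
Covering the compact set $\mathcal F$ by finitely many such neighborhoods proves \eqref{e:up}. If $\mu=\MA(f)$, then $\mathbb P^f(\mu_p\in\mathcal O)\to1$, so the lower limit is at least $-\mathcal E(f)+\int f\,d\mu-\epsilon$. Comparing this with the upper bound given by any other element of $\mathcal U$ yields \eqref{e:rate}, and then \eqref{e:low}.

If $\mu\neq\mu_{\rm eq}$, choose a smooth $\phi$ with $\int\phi\,d\mu<\int\phi\,d\mu_{\rm eq}$. Taking $f=t\phi$ with small $t>0$ shows that $\mathcal I(\mu)>0$.

Finally, $f\mapsto\bB_f^n/\bB^n-1$ is a $C^1$ map, near $0$, between the spaces of functions of $\mu_{\rm eq}$-mean zero in $C^{2,\gamma}$ and in $C^\gamma$. Its differential at $0$ is
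\begin{equation}\label{e:lin}
\phi\mapsto\frac{n\,dd^c\phi\wedge\bB^{n-1}}{\bB^n}=\operatorname{div}_{g_\bB}\operatorname{grad}_{g_\bB}\phi,
\end{equation}
because $d^c\phi$ is the contraction of $\bB$ with $\operatorname{grad}_{g_\bB}\phi$. This is an isomorphism, and the inverse function theorem proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:int}]
We approximate $f$ uniformly by smooth elements of $\mathcal U$, using Richberg's gluing method \cite{Ri}. Take finitely many $J$-holomorphic charts with compactly supported cutoffs $0\le\chi_i\le1$, such that the sets $\{\chi_i=1\}$ cover $X$. In the $i$th chart, mollify $(1-s)f$ and add $s^2\chi_i$. If $s$ is small and the scale of mollification is much smaller, the resulting functions $\phi_i$ satisfy $\bB+dd^c\phi_i\ge\frac s2\bB$ and $|d\phi_i|\le C\operatorname{Lip}(f)+Cs^2$.

Their regularized maximum, of width $s^2/10$, is a smooth function on $X$. It satisfies the same two bounds, its gradient being a convex combination of the $d\phi_i$. Since $\kappa=0$, for small $\operatorname{Lip}(f)$ we obtain smooth $f_j\in\mathcal U$ converging uniformly to $f$.

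Mixed Monge-Amp\`ere measures of continuous plurisubharmonic functions are weakly continuous under uniform convergence \cite{BT}. So $\mathcal E(f_j)\to\mathcal E(f)$ and $\MA(f_j)\to\mu:=\MA(f)$. In particular, \eqref{e:free} holds for $f$. By the definition of $\mathcal I$, by \eqref{e:rate}, and by the lower semicontinuity of $\mathcal I$,
\[
\mathcal I(\mu)\ge\mathcal E(f)-\int f\,d\mu=\lim_{j\to\infty}\mathcal I(\MA(f_j))\ge\mathcal I(\mu).
\]
This proves \eqref{e:rate} for $f$. It also shows that adding $\mu$ to $\mathcal M$ does not change the right-hand side of \eqref{e:low}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:tail}]
The function $F(t)=-\mathcal E(-t\phi)$ is smooth near $0$, with $F'(t)=\int\phi\,\MA(-t\phi)$. By \eqref{e:lin}, $F''(0)=D(\phi)>0$. For small $s>0$, choose $t>0$ with $F'(t)=F'(0)+s$. Apply \eqref{e:up}, bounding $\mathcal I$ from below by means of $f=-t\phi$. Apply \eqref{e:low} with the measures $\MA(-t'\phi)$, and let $t'\downarrow t$. The two bounds show that the limit equals $-2(tF'(t)-F(t))=-s^2/D(\phi)+O(s^3)$.
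\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:hole}]
Extend $f$ by zero. Then $f\ge0$, and $\bB+dd^cf$ is a positive measure vanishing on $\Omega$. By rescaled elliptic estimates, $\operatorname{Lip}(f)$ is at most a constant times the radius of $\Omega$. Thus Theorem~\ref{t:int} applies, with $\mathcal E(f)=\frac12\int f\,d\mu_{\rm eq}$. In view of \eqref{e:N}, we must show that the hole probability is $\exp(-2pN_p(\mathcal E(f)+o(1)))$. The upper bound follows from \eqref{e:free}, since $\mathcal N_p[f]=0$ when $\Omega$ contains no point.

Fix $\epsilon>0$. Regularizing the function attached to a slightly larger disc, we find a smooth $f_1\in\mathcal U$ with
\[
\|f_1-f\|_\infty\le\epsilon,\qquad\MA(f_1)(\overline\Omega)\le\epsilon .
\]
If $\Omega$ is small, $f_1$ satisfies \eqref{e:adm} with $r=\varepsilon_0/2$. As $\zeta_{f_1}$ is bounded, $h_{f_1}$ is comparable to $h_*$ uniformly in $\epsilon$. Let $P$ be the operator on $(\mathcal H_p,\|\cdot\|_{f_1})$ with quadratic form $\|\mathbf 1_{X\setminus\Omega}u\|_{f_1}^2$. By Andr\'eief's identity, the hole probability is at least
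\begin{equation}\label{e:hole}
e^{2pN_p(\mathcal L_p(f)-2\epsilon)}\det P.
\end{equation}

The trace of $1-P$ is the $\mathbb P^{f_1}$-expected number of points in $\Omega$. By Theorem~\ref{t:free}, it is at most $2\epsilon N_p$ for large $p$. So the spectral subspace $S$ of $P$ for the eigenvalues below $\frac12$ has dimension at most $4\epsilon N_p$, and $\det P\ge2^{-N_p}\det(P|_S)$.

Apply steps (c) and (b) from the proof of Lemma~\ref{l:comp} on a fixed ball in $X\setminus\Omega$. Then apply the three circles theorem along a fixed chain of complex balls covering $X$. This gives
\[
\|u\|_{f_1}\le e^{Cp}\,\|\mathbf 1_{X\setminus\Omega}u\|_{f_1}^\gamma\,\|u\|_2^{1-\gamma},
\]
with $C$ and $\gamma\in(0,1)$ independent of $\epsilon$. By the min-max principle,
\[
\det(P|_S)\ge e^{-C'p\dim S}\,d_S^{\,1-1/\gamma},
\]
where $d_S$ is the determinant of $\|\cdot\|_2^2$ relative to $\|\cdot\|_{f_1}^2$ on $S$.

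On the whole of $\mathcal H_p$, this relative determinant is $e^{o(pN_p)}$ by Lemma~\ref{l:comp}, and all its eigenvalues are at least $p^{-C}$ by \eqref{e:sub}. Interlacing gives $d_S\le e^{o(pN_p)}$. Hence $\log\det P\ge-(4C'\epsilon+o(1))pN_p$. Insert this in \eqref{e:hole} and let $\epsilon\to0$.
\end{proof}

\section{Some remarks on the rate function}\label{s5}

Consider first the almost K\"ahler case $B=J$, and identify $T^*X$ with $TX$. The first nonlinear term of $\mathcal J$ can then be computed. Along \eqref{e:flow}, the component $v^{1,0}=\frac12(1-iJ)v$ satisfies
\[
\nabla_sv^{1,0}=-2v^{1,0}-(\nabla_vJ)v .
\]
On $\mathcal C$ we have $v(s)=e^{2s}v(0)$ to first order, so integration from $-\infty$ gives $v^{1,0}=-\frac16(\nabla_vJ)v+O(|v|^3)$. Substituting $v=\mathcal J(\eta)-i\eta$ and using the almost K\"ahler identity $\nabla_{J\eta}J=-J\nabla_\eta J$, we find
\[
\mathcal J(\eta)=J\eta+\tfrac23(\nabla_\eta J)\eta+O(|\eta|^3).
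\]
In general, the nonlinear terms are visible in the point process whenever $J$ is not integrable.

\begin{prop}\label{p:nonint}
The identity $\bB_f^n=(\bB+dd^cf)^n$ holds for all sufficiently small smooth $f$ if and only if $J$ is integrable.
\end{prop}

\begin{proof}
One direction is Lemma~\ref{l:int}. For the other, we may assume that $n\ge2$. If the identity holds, Theorem~\ref{t:free} shows that $\int\phi_1\,dd^c\phi_2\wedge(\bB+dd^cf)^{n-1}$ is a multiple of the Hessian of $\mathcal E$. It is therefore symmetric in $\phi_1,\phi_2$. Take $f=t\phi_3$, extract the term linear in $t$, and integrate by parts:
\[
\int_X(d\phi_1\wedge d^c\phi_2-d\phi_2\wedge d^c\phi_1)\wedge dd^c\phi_3\wedge\bB^{n-2}=0 .
\]
The first factor has type $(2,0)+(0,2)$. For sections $U,U'$ of $T^{0,1}X$, we have $dd^c\phi_3(U,U')=2i\,d\phi_3([U,U']^{1,0})$. So the integrand equals $\mathsf T(d\phi_1,d\phi_2,d\phi_3)\,\bB^n$, where $\mathsf T$ is the tensor
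\[
\mathsf T(\xi_1,\xi_2,\xi_3)=\Re\big(c\,\bB([U_1,U_2],U_3)\big).
\]
Here $c\ne0$ is a constant, and $U_j\in T^{0,1}X$ is $\bB$-dual to $\xi_j^{1,0}$.

Test the integral on functions $\phi_j=a\,e^{it\xi_j\cdot x}$, where $a$ is a cutoff and $\xi_1+\xi_2+\xi_3=0$. Letting $t\to\infty$, we get $\mathsf T(\xi_1,\xi_2,\xi_1+\xi_2)=0$. By homogeneity, $\mathsf T$ is alternating. On the other hand, $d\bB(U_1,U_2,U_3)=0$ says that the cyclic sum of $\mathsf T$ vanishes. So $\mathsf T=0$, and $T^{0,1}X$ is involutive.
\end{proof}

Next, let $n=1$ and $\mathcal K_I=\{k\}$. By \cite[Theorem 1.2]{Kor},
\[
\mathbb V[\mathcal N_p[\phi]]\sim(2k+1)\frac{N_p}{2p}D(\phi).
\]
A Gaussian variable with this variance would give the limit $-s^2/((2k+1)D(\phi))$ in Corollary~\ref{c:tail}. As $s\to0$, the true exponent is $2k+1$ times as large. Thus, for higher Landau levels, the variance does not predict even the quadratic term of the rate function.

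We end with the limits of the method. The smallness of $f$ keeps $df$ in the domain of $\mathcal J$, prevents the projected leaves from crossing, and keeps the complexified Landau levels away from $\Gamma$. We have not proved matching bounds for measures outside the classes in Theorems~\ref{t:ld} and~\ref{t:int}, and do not claim that $\mathcal I$ is the true rate there. We also make no claim for data that are only smooth, for which even Bergman kernels need not be exponentially small in $p$ off the diagonal \cite{Chr}.

\end{document}
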